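# A Note on the Chi-Square Approximation in High-Dimensional Exploratory Factor Analysis: A Short Proof by Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exploratory factor analysis, the likelihood ratio statistic is customarily referred to a chi-square table. He, Wang and Xu determined when this is asymptotically correct for $p$ variables and $N$ observations, both for the test of no common factor and for the test of a given factor structure. The condition is $p^2/N\to0$ without the Bartlett correction and $p^3/N^2\to0$ with it. Their argument rests on high-dimensional central limit theorems obtained from expansions of the multivariate gamma function. We give a short elementary proof of both theorems. The first statistic lies between two weighted sums of the same independent $\chi^2_1$ variables, one for each degree of freedom. The two thresholds then come from the mean and the variance of the smaller index in a pair $i<j$. The proof uses no asymptotic expansion and applies whenever $N\ge p+1$.

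*Keywords:* likelihood ratio test, Bartlett correction, quantile coupling.

## 1 Introduction

Exploratory factor analysis describes the correlations among many observed variables through a few latent ones. Under normality, the fit of such a description can be checked by a likelihood ratio test. With the number of variables $p$ held fixed, the statistic has a chi-square limit as the sample size $N$ grows, and a rescaling due to Bartlett (1950) speeds up the convergence.

When $p$ grows with $N$, chi-square critical values can be badly wrong. He, Wang and Xu (2021) found the exact point of failure for two tests in factor analysis. The approximation is valid if and only if $p=o(N^{1/2})$, and the corrected approximation is valid if and only if $p=o(N^{2/3})$. He, Meng, Zeng and Xu (2021) obtained parallel results for other multivariate tests.

The proof of He, Wang and Xu first establishes the limiting law of the statistic and then compares it with the chi-square law. For fixed $p$ it uses Stirling's formula. For $p\to\infty$ it uses normal limits based on the multivariate gamma expansions of Jiang and Yang (2013) and Jiang and Qi (2015). The centering and scaling constants are then analyzed separately for $p/N\to0$ and $p/N\to C\in(0,1]$.

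Normal limits of this kind can also be derived from products of independent beta variables (Rouault, 2007; Dette and Dörnemann, 2020). For the correlation determinant, error bounds are now known throughout the range $p<N$ (Heiny, Johnston and Prochno, 2022; Zhao, 2026). To reach the thresholds along that route, one must prove the normal limit, estimate the digamma and trigamma sums that give the mean and variance, and treat fixed $p$ separately.

This note avoids the normal limit theory altogether. We construct from the data a variable with exactly the reference chi-square distribution and subtract it from the statistic. The difference is an explicit constant plus a small error, and the approximation holds precisely when that constant is $o(p)$. Two old ideas supply the construction. One is the factorization of a correlation determinant over partial correlations (see, e.g., Joe, 2006). The other is an inequality of Wallace (1959) for Student's distribution. We prove both in the form needed. The contribution is their use in proving the threshold theorems, which we have not seen elsewhere.

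Section 2.1 recalls the tests, and Section 2.2 states the theorems and explains the argument. Section 3 compares it with the earlier proof. Complete proofs are in the appendix.

## 2 Likelihood Ratio Test under High Dimensions

### 2.1 Likelihood ratio tests for the factor model

Let $X_1,\dots,X_N$ be independent $\mathcal N(\mu,\Sigma)$ vectors in $\mathbb R^p$, with $\Sigma$ positive definite. Put $n=N-1$, and write $\hat\Sigma$ for the unbiased sample covariance matrix and $\hat R$ for the sample correlation matrix. A model with $k$ factors asserts that $\Sigma=\Lambda\Lambda^\top+\Psi$, where $\Lambda$ is $p\times k$ and $\Psi$ is diagonal.

The hypothesis $H_{0,0}$ of no common factor says that $\Sigma$ is diagonal. Here $p\ge2$, since otherwise there is nothing to test. The statistic, its degrees of freedom and its Bartlett factor are

$$
T_0=-n\log|\hat R|,\qquad f_0=\frac{p(p-1)}2,\qquad \rho_0=1-\frac{2p+5}{6n}.
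$$

The hypothesis $H'_{0,k}$ says that $\Sigma$ equals a given matrix $\Sigma_k=\Lambda_k\Lambda_k^\top+\Psi_k$. Here $p\ge1$, and the corresponding quantities are

$$
T'=-n\log|\hat\Sigma\Sigma_k^{-1}|+n\{\operatorname{tr}(\hat\Sigma\Sigma_k^{-1})-p\},\qquad f'=\frac{p(p+1)}2,\qquad \rho'=1-\frac{2p^2+3p-1}{6n(p+1)}.
$$

With $\chi^2_f(\alpha)$ denoting the upper $\alpha$-quantile of $\chi^2_f$, the largest error in the size of a test based on $T$ is

$$
\Delta_f(T)=\sup_{0<\alpha<1}\big|\Pr\{T>\chi^2_f(\alpha)\}-\alpha\big|
=\sup_{x>0}\big|\Pr(T>x)-\Pr(\chi^2_f>x)\big|.
$$

### 2.2 Main results

The following are Theorems 1 and 2 of He, Wang and Xu (2021), who assume $N\ge p+5$ and $N\ge p+2$, respectively. We assume only $N\ge p+1$, which is necessary for the statistics to be finite. The sequence $p=p_N$ is otherwise arbitrary.

**Theorem 1.** *Let $N\ge p+1$ and $N\to\infty$. Under $H_{0,0}$,*

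*(i) $\Delta_{f_0}(T_0)\to0$ if and only if $p/N^{1/2}\to0$;*

*(ii) $\Delta_{f_0}(\rho_0T_0)\to0$ if and only if $p/N^{2/3}\to0$.*

The proof starts from independent $\chi^2_1$ variables $\xi_{ij}$, $1\le i<j\le p$, constructed so that

$$
\sum_{i<j}\frac{\xi_{ij}}{a_i+1/2}\ \le\ \frac{T_0}{n}\ \le\ \sum_{i<j}\frac{\xi_{ij}}{a_i},
\qquad a_i=n-i-\tfrac12. \tag{1}
$$

Their unweighted sum is exactly $\chi^2_{f_0}$ and has standard deviation of order $p$. In $T_0$ the weights are essentially $n/a_i$, which shifts the sum by an amount of order $p^3/n$. Bartlett's multiplier $n\rho_0$ is exactly the average of $a_i$ over the pairs. Replacing $n$ by it cancels the linear part of the shift and leaves a quadratic part of order $p^4/n^2$. Comparing each shift with $p$ gives the two thresholds.

**Theorem 2.** *Let $N\ge p+1$ and $N\to\infty$. Under $H'_{0,k}$,*

*(i) $\Delta_{f'}(T')\to0$ if and only if $p/N^{1/2}\to0$;*

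*(ii) $\Delta_{f'}(\rho'T')\to0$ if and only if $p/N^{2/3}\to0$.*

After standardizing the data, $T'$ is $T_0$ plus $p$ independent terms whose common law depends only on $n$. Each is within $o(1)$ in mean of a $\chi^2_1$ variable. These terms supply the extra $p$ degrees of freedom at a total cost of $o(p)$, so the thresholds do not change.

**Remark 1.** The lower bound in (1) gives $T_0\ge\sum_{i<j}\xi_{ij}$. Thus the uncorrected test of $H_{0,0}$ has size at least $\alpha$ for every $\alpha$ and every $N>p$.

## 3 Discussions

The argument removes the following parts of the original proof:

- the exact moment generating functions and the expansions of the multivariate gamma function;
- the high-dimensional central limit theorems for $T_0$ and $T'$, and the separate limit theorems for fixed $p$;
- the third- and fourth-order expansions of the centering constants;
- the separate analysis of $p/N\to C\in(0,1]$.

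In their place are a comparison of densities on the half-line and a few finite sums. The remaining tools are textbook facts: the Wishart law of $\hat\Sigma$, beta–gamma independence, basic properties of convergence in distribution, and the ordinary central limit theorem for chi-square variables. A single finite-sample estimate, (4) below, gives both necessity and sufficiency, with and without the correction.

Like the original theorems, the results assume normal data. They do not cover the test of $k\ge1$ factors with estimated loadings.

# Appendix

## A Proofs

Sections A.1 and A.2 deduce the theorems from three lemmas, which are proved in Section A.3. Throughout, $p\le n$, $n\ge5$ and $\ell=1+\log n$. A sum $\sum_{i<j}$ runs over $1\le i<j\le p$, so each index $i$ occurs $p-i$ times.

We may assume $\Sigma=\mathrm I_p$. For Theorem 1, rescaling the coordinates leaves $\hat R$ unchanged. For Theorem 2, we multiply the observations by $\Sigma_k^{-1/2}$.

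### A.1 Proof of Theorem 1

Lemma 3 provides independent $\chi^2_1$ variables satisfying (1). Set $K=\sum_{i<j}\xi_{ij}$, so that $K\sim\chi^2_{f_0}$.

Since $\sum_{i<j}i=p(p^2-1)/6$ and $\sum_{i<j}i^2=p^2(p^2-1)/12$, the index $i$ has mean $(p+1)/3$ and variance $(p+1)(p-2)/18$ over the $f_0$ pairs. As $n\rho_0-a_i=i-(p+1)/3$, we obtain

$$
\sum_{i<j}(n\rho_0-a_i)=0,\qquad
\sum_{i<j}(n\rho_0-a_i)^2=\frac{p(p^2-1)(p-2)}{36}. \tag{2}
$$

Also, $p\le n$ gives $a_i\ge(n-i)/2\ge n(p-i)/(2p)$, and hence

$$
\sum_{i<j}\frac1{a_i}\le\frac{2p^2}{n},\qquad
\sum_{i<j}\frac1{a_i^2}\le\frac{4p^2}{n^2}\sum_{i=1}^{p-1}\frac1{p-i}\le\frac{4p^2\ell}{n^2}. \tag{3}
$$

Let $\rho$ be either $1$ or $\rho_0$, put $m=n\rho$, and define the standardized shift

$$
\beta=\frac1p\sum_{i<j}\frac{m-a_i}{a_i}.
$$

By (1),

$$
\rho T_0-K-p\beta=\sum_{i<j}\frac{m-a_i}{a_i}(\xi_{ij}-1)-W,
\qquad\text{where}\quad 0\le W\le\frac n2\sum_{i<j}\frac{\xi_{ij}}{a_i^2}.
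$$

Both $m$ and $a_i$ lie in $[n-p,n]$, so $|m-a_i|\le p$. By (3), the centered sum has variance at most $8p^4\ell/n^2$, and $\mathrm EW\le2p^2\ell/n$. Therefore

$$
\mathrm E\left|\frac{\rho T_0-K}{p}-\beta\right|\le\frac{5p\ell}{n}. \tag{4}
$$

It remains to find the order of $\beta$.

**Part (i): without the correction.** Here $m-a_i=i+1/2$, which lies between $i$ and $p$. Using $a_i\le n$ for the lower bound and (3) for the upper bound,

$$
\frac{p^2-1}{6n}\le\beta\le\frac{2p^2}{n}. \tag{5}
$$

Thus $\beta\to0$ if and only if $p^2/n\to0$.

**Part (ii): with the Bartlett correction.** Here $m=n\rho_0\ge(4n-5)/6\ge n/2$. In the identity

$$
\frac{m-a_i}{a_i}=\frac{m-a_i}{m}+\frac{(m-a_i)^2}{ma_i},
$$

the first term on the right sums to zero by (2). We bound the sum of the second term from below using (2) and $ma_i\le n^2$, and from above using (3) and $(m-a_i)^2/m\le2p^2/n$. This gives

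$$
\frac{(p^2-1)(p-2)}{36n^2}\le\beta\le\frac{4p^3}{n^2}. \tag{6}
$$

Thus $\beta\to0$ if and only if $p^3/n^2\to0$.

Since $p\le n$, each of (5) and (6) implies

$$
\beta\ge0\qquad\text{and}\qquad\frac{(p-2)^3}{36n^2}\le\beta\le\frac{4p^2}{n}. \tag{7}
$$

By (4), (7) and Lemma 4, $\Delta_{f_0}(\rho T_0)\to0$ if and only if $\beta\to0$. As $n/N\to1$, both parts follow. ∎

### A.2 Proof of Theorem 2

Let $s_1,\dots,s_p$ be the diagonal entries of $\hat\Sigma$, so that $ns_j\sim\chi^2_n$. From $|\hat\Sigma|=|\hat R|\prod_js_j$ we get

$$
T'=T_0+\sum_{j=1}^pD_j,\qquad D_j=n(s_j-1-\log s_j).
$$

Lemma 5 gives $\chi^2_1$ variables $\zeta_j$, each a function of $s_j$, with $\mathrm E|D_j-\zeta_j|=\varepsilon_n\to0$. By the independence in Lemma 3, $K'=K+\sum_j\zeta_j$ has the $\chi^2_{f'}$ distribution.

Take $(\tilde\rho,\rho)=(1,1)$ for part (i) and $(\tilde\rho,\rho)=(\rho',\rho_0)$ for part (ii), and define $\beta$ from $\rho$ as in Section A.1. If $p=1$, then $T_0=K=\beta=0$ and (3)–(7) hold trivially. We have

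$$
(\tilde\rho T'-K')-(\rho T_0-K)
=(\tilde\rho-\rho)T_0+\tilde\rho\sum_j(D_j-\zeta_j)-(1-\tilde\rho)\sum_j\zeta_j. \tag{8}
$$

The definitions give $n(\rho'-\rho_0)=(2p+3)/(3p+3)$ and $0<n(1-\rho')<p$. So in both parts $0\le\tilde\rho-\rho\le1/n$ and $0\le1-\tilde\rho\le p/n$. Moreover, $\mathrm ET_0\le2p^2$ by (1) and (3). The right side of (8) therefore has mean absolute value at most $3p^2/n+p\varepsilon_n$, and (4) yields

$$
\mathrm E\left|\frac{\tilde\rho T'-K'}{p}-\beta\right|\le\frac{8p\ell}{n}+\varepsilon_n.
$$

By Lemma 4, $\Delta_{f'}(\tilde\rho T')\to0$ if and only if $\beta\to0$. Now (5) gives part (i) and (6) gives part (ii). ∎

### A.3 Lemmas

Write $G$ and $\Phi$ for the distribution functions of $\chi^2_1$ and $\mathcal N(0,1)$.

**Lemma 3.** *Let $\Sigma=\mathrm I_p$ and $p\le n$. There are $\chi^2_1$ variables $\xi_{ij}$, $1\le i<j\le p$, satisfying (1) almost surely, such that these variables and the diagonal entries $s_1,\dots,s_p$ of $\hat\Sigma$ are mutually independent.*

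*Proof.* We first split $T_0$ into one term for each pair, by the classical Gram–Schmidt argument. Represent the Wishart matrix $n\hat\Sigma$ as the Gram matrix of independent $\mathcal N(0,\mathrm I_n)$ vectors $x_1,\dots,x_p$. For each $j$, apply Gram–Schmidt to $x_1,\dots,x_{j-1}$ followed by the standard basis of $\mathbb R^n$, discarding dependent vectors. Let $g_{1j},\dots,g_{nj}$ be the coordinates of $x_j$ in the resulting orthonormal basis. Given $x_1,\dots,x_{j-1}$, they are independent standard normal variables. Hence all the $g_{ij}$ are independent and standard normal.

Put $S_{ij}=g_{ij}^2+\dots+g_{nj}^2$. Then $S_{1j}=ns_j$, and $S_{jj}$ is the squared distance from $x_j$ to the span of its predecessors. The Gram determinant is the product of these squared distances, so $|\hat R|=\prod_jS_{jj}/S_{1j}$. Telescoping gives

$$
\frac{T_0}{n}=\sum_{i<j}Y_{ij},\qquad Y_{ij}=\log\frac{S_{ij}}{S_{i+1,j}}.
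$$

If $U\sim\chi^2_\nu$ and $V\sim\chi^2_1$ are independent, then $U/(U+V)$ is $\mathrm{Beta}(\nu/2,1/2)$ and is independent of $U+V$. Apply this fact to $S_{ij}=S_{i+1,j}+g_{ij}^2$ successively for $i=j-1,\dots,1$. It shows that $Y_{j-1,j},\dots,Y_{1j},S_{1j}$ are mutually independent, with $e^{-Y_{ij}}\sim\mathrm{Beta}((n-i)/2,1/2)$. The families for different $j$ are independent, since they use disjoint sets of coordinates.

Next we compare each term with a $\chi^2_1$ variable. Fix $i<j$, put $\nu=n-i\ge1$, and let $F$ be the distribution function of $Y_{ij}$. On $y>0$, the density of $Y_{ij}$ is proportional to $e^{-\nu y/2}(1-e^{-y})^{-1/2}$, and that of $\chi^2_1/c$ is proportional to $e^{-cy/2}y^{-1/2}$. Up to a constant, the squared ratio of the first density to the second is

$$
\frac{y}{1-e^{-y}}\quad\text{if }c=\nu,
\qquad\qquad
\frac{y}{2\sinh(y/2)}\quad\text{if }c=\nu-\tfrac12.
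$$

The first function increases and the second decreases, because their reciprocals are $\int_0^1e^{-ty}\,dt$ and $\int_0^1\cosh(ty/2)\,dt$. Two densities with a monotone ratio cross once, which orders their distribution functions. Thus

$$
G\{(\nu-\tfrac12)y\}\le F(y)\le G(\nu y),\qquad y>0.
$$

With $y=\log(1+t^2/\nu)$, this is Wallace's (1959) inequality for Student's distribution.

Now $\xi_{ij}=G^{-1}\{F(Y_{ij})\}$ is a $\chi^2_1$ variable, is a function of $Y_{ij}$ alone, and satisfies $a_iY_{ij}\le\xi_{ij}\le(a_i+1/2)Y_{ij}$. Solving for $Y_{ij}$ and summing proves (1). ∎

**Lemma 4.** *Let $f$ be one of the sequences $f_0$ and $f'$, with $f\ge1$. For each $n$, let $T$ and $K\sim\chi^2_f$ be defined on the same probability space, and let $\beta$ be a number satisfying (7). Suppose that, as $n\to\infty$,*

$$
r_n:=\mathrm E\left|\frac{T-K}{p}-\beta\right|=O(p\ell/n)+o(1).
$$

*Then $\Delta_f(T)\to0$ if and only if $\beta\to0$.*

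*Proof.* By (7), $p\le2+(36n^2\beta)^{1/3}=O\{n^{2/3}(1+\beta)\}$. Since $\ell/n^{1/3}\to0$, it follows that $r_n=o(1+\beta)$. We also use that $(K-f)/p$ converges in distribution to $\mathcal N(0,1)$ whenever $p\to\infty$, by the central limit theorem and $2f/p^2\to1$.

Suppose $\beta\to0$. Then $(T-K)/p\to0$ in probability. Every subsequence has a further subsequence on which $p$ is constant or tends to infinity. Along it, $(K-f)/p$ has a continuous limiting distribution, and $(T-f)/p$ has the same limit by Slutsky's theorem. Distribution functions converge uniformly when their limit is a continuous distribution function, so $\Delta_f(T)\to0$ along this further subsequence. Hence $\Delta_f(T)\to0$.

Suppose instead that $\beta\ge2c>0$ along a subsequence. On it, $p\to\infty$ by the upper bound in (7), and Markov's inequality gives $\Pr(T-K\le cp)\le2r_n/\beta\to0$. Consequently,

$$
\Delta_f(T)\ge\Pr(T>f)-\Pr(K>f)\ge\Pr(f-cp<K\le f)-o(1)\longrightarrow\Phi(c)-\tfrac12>0.\qquad∎
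$$

**Lemma 5.** *Let $ns\sim\chi^2_n$ and $D=n(s-1-\log s)$. There is a $\chi^2_1$ variable $\zeta$, a function of $s$, such that $\varepsilon_n=\mathrm E|D-\zeta|\to0$.*

*Proof.* The variable $\sqrt{n/2}\,(s-1)$ converges in distribution to $\mathcal N(0,1)$, and $(x-1-\log x)/(x-1)^2\to1/2$ as $x\to1$. So $D$ converges in distribution to $\chi^2_1$.

From $1-1/s\le\log s\le s-1$ we have $0\le D\le n(s+1/s-2)$. The means of $s$, $s^2$, $s^{-1}$ and $s^{-2}$ are $1$, $1+2/n$, $n/(n-2)$ and $n^2/\{(n-2)(n-4)\}$. Hence

$$
\mathrm ED^2\le n^2\,\mathrm E(s+1/s-2)^2=\frac{4n(3n+4)}{(n-2)(n-4)}=O(1).
$$

Let $H_n$ be the distribution function of $D$, which is continuous, and put $\zeta=G^{-1}\{H_n(D)\}$. Then $\zeta\sim\chi^2_1$ and

$$
\varepsilon_n=\int_0^1\big|H_n^{-1}(u)-G^{-1}(u)\big|\,du.
$$

The integrand tends to zero pointwise, by the convergence in distribution. It is bounded in $L^2(0,1)$ and therefore uniformly integrable. Thus $\varepsilon_n\to0$. ∎
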